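\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\Err}{\mathcal{E}}
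\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\var}{var}

\title{Adaptive Minimax Multi-Bandit Learning\\ with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-bandit problem, $N$ contextual bandit instances with $K$ arms and $d$-dimensional contexts are learned together over $n$ time steps. Jiang and Zhu proved frequentist regret bounds for this problem when the across-instance covariance of each arm is known and of full rank. We remove both conditions and determine how the regret depends on the covariance. Let $\lambda_{k,i}$ be the eigenvalues of the covariance of arm $k$, measured in the geometry of the contexts. We give one empirical Bayesian algorithm, with no knowledge of the covariances, their ranks or their scales, whose frequentist regret is
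\[
\widetilde O\bigg(\sqrt{n\Big(Kd+\textstyle\sum_{k,i}\min\{N+d,\,n\lambda_{k,i}\}\Big)}\bigg)
\]
when $K$ is bounded or $N\ge K^5d$, and at most $K$ times this otherwise. For $N+d\ge K$ we prove a matching lower bound for every spectrum. In the two regimes above, the algorithm is therefore minimax optimal up to logarithms for all spectra at once. The context distribution and the arrival probabilities are arbitrary and unknown, and no diversity or margin condition is used. The result is statistical: the covariance search takes time exponential in $d^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A contextual bandit learner observes a context, chooses an arm, and sees the reward of that arm alone. Many applications contain a large number of such problems side by side, one for each user, store or hospital. Pooling their data is best when the instances agree, and separating them is best when they are unrelated. Usually the instances differ strongly in a few directions and weakly in the others, and the learner does not know which directions these are.

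\citet{jiang2025} describe this situation with a hierarchical model, in which the parameters of arm $k$ vary across instances with covariance $\bSigma_k$. Their main theorems bound the frequentist regret of their algorithm \textsc{ebmUCB} by $\widetilde O(d^{3/2}\sqrt{nK(N+d)})$, and that of \textsc{ebmTS} by $\sqrt d$ times as much. The algorithms estimate $\bSigma_k$, but the proofs take it as known and well conditioned. The bounds do not improve on learning each instance separately, and the low-rank case is left open.

We ask what the best frequentist regret is for a given covariance spectrum, and whether it can be attained without knowing the covariance. The second question is one of model selection over a non-convex family of models. In general contextual bandits, such adaptation has a polynomial cost \citep{marinov2021}. We show that in the multi-bandit problem it costs only logarithmic factors, provided that there are few arms or many instances.

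Our contributions are the following.
\begin{itemize}
\item We give an algorithm, \textsc{adaEBM}, with the regret stated in the abstract (Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}). The bound holds for every fixed set of parameters and allows singular covariances. For all $N$, $K$ and $d$, it improves the bounds of \citet{jiang2025} by a factor of at least $\sqrt d$, up to logarithms.
\item We prove a lower bound for every array of eigenvalues (Theorem~\ref{thm:lower}). It shows that the algorithm is simultaneously minimax optimal, including in $K$ when $N\ge K^5d$.
\item We select the prior covariance by a debiased criterion whose minimum value certifies the error of the fitted model. Combined with a design that repeatedly halves the set of arms, this controls the error of the worst arm at each context (Theorem~\ref{thm:estimation}).
\item We construct a test that detects harmful heterogeneity, even when it is confined to a few instances, at the exploration cost of about $K^3d$ instances (Theorem~\ref{thm:test}).
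\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} states the problem. Section~\ref{sec:estimation} develops the estimator and the test, Section~\ref{sec:algorithm} gives the algorithm, and Section~\ref{sec:regret} gives the regret bounds. Section~\ref{sec:conclusion} discusses limitations. All proofs are in the appendices.

\section{Related Works}\label{sec:related}

We use the model and the hierarchical posterior mean of \citet{jiang2025}. \citet{hong2022} bound the Bayes regret in a related model with known covariances. \citet{simchowitz2021}, \citet{bastani2022} and \citet{peleg2022} learn an unknown prior from tasks that are drawn from it and solved one after another. Our instances are fixed and run concurrently. \citet{xu2025} and \citet{huang2025} study sparse heterogeneity under regularity conditions on the contexts. \citet{do2023} measure heterogeneity by one known scalar, and \citet{sessa2023} adapt to such a scalar. A single scalar does not capture the gain from low rank or from spectral decay.

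The closest frequentist results concern tasks that share an $r$-dimensional representation. In our notation, \citet{yang2021} obtain regret $\widetilde O(\sqrt{nr(N+d)})$ for Gaussian arm features and known $r$. \citet{cella2023} obtain this rate without knowing $r$, under symmetry and curvature conditions on the features that make greedy play sufficient. \citet{hu2021} allow general action sets and obtain $\widetilde O(\sqrt{ndr(N+d)})$ for known $r$. More recently, \citet{lin2026} work under signal-to-noise conditions, and \citet{duong2026} treat sequential tasks with known rank. These papers have one parameter per task, shared by all arms. In the present model, the best guarantee we know of for arbitrary context distributions comes from applying the reductions of \citet{foster2020} or \citet{simchilevi2022} to a cover of the rank-$r$ parameters. It is $\widetilde O(K\sqrt{nr(N+d)})$ and requires $r$. Our bound needs no such input and is never larger, up to logarithms. It is smaller by $\sqrt K$ when $N\ge K^2d$, and it covers every spectrum.

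Several of our tools are borrowed. Exploration in inverse proportion to estimated gaps is due to \citet{abe1999}, and our recursion over epochs follows \citet{simchilevi2022}. \citet{krishnamurthy2021} combine this scheme with a misspecification test. The size of a signal can be tested with fewer samples than the signal can be estimated \citep{baraud2002}, and \citet{foster2019} brought this idea to model selection in bandits. Our selection criterion is a relative of those of \citet{mallows1973} and \citet{birge2001}. We also use data fission \citep{leiner2025} and online-to-batch conversion \citep{cesabianchi2004}. The halving design combines leverage-based designs \citep{ruan2021} with the schedule of \citet{karnin2013}, who rank arms by reward. The sampling rates in our test resemble priority sampling \citep{duffield2007}.

\section{Problem Formulation}\label{sec:problem}

There are $N$ instances and $K\ge2$ arms. At time $t\le n$ the learner observes $z_t=(Z_t,\x_t)$, where $Z_t\in[N]$ is an instance and $\x_t\in\mathbb R^d$ is a context. These pairs are i.i.d., $Z_t$ is independent of $\x_t$, and $\Prob(Z_t=j)=p_j$. Neither marginal distribution is known. The learner pulls an arm $\pi_t$ and observes
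\[
y_t=f_{\pi_t}(z_t)+\epsilon_t,\qquad f_k(j,\x)=\x^\top\bbeta_{k,j}.
\]
The parameters $\bbeta_{k,j}$ are fixed and unknown. The frequentist regret is
\[
R_n=\E\sum_{t=1}^n\Big(\max_k f_k(z_t)-f_{\pi_t}(z_t)\Big).
\]

\begin{assumption}\label{ass}
Almost surely $\|\x_t\|_2\le1$ and $|\x_t^\top\bbeta_{k,j}|\le1$ for all $k,j$. Also $\|\bbeta_{k,j}\|_2\le B$ for a known integer $B\ge1$. The $\epsilon_t$ are i.i.d.\ $\mathcal N(0,1)$, independent of the arrivals and of the learner's randomization.
\end{assumption}

The setting of \citet{jiang2025} reduces to this one. They assume $\|\x\|_2^2\le dc_x$ and $\|\bbeta_{k,j}\|_2\le c_\beta$, with Gaussian noise whose variance $\sigma^2$ is known in their analysis. Divide the contexts by $\sqrt{dc_x}$, divide the rewards by $\max\{\sigma,c_\beta\sqrt{dc_x}\}$, and add Gaussian noise to reach unit variance. Our bounds are then multiplied by $\max\{\sigma,c_\beta\sqrt{dc_x}\}=O(\sqrt d)$ in the original units.

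Since the parameters are fixed, we define the shared parameter and the covariance by
\[
\bbeta_{k0}=\sum_jp_j\bbeta_{k,j},\qquad
\bSigma_k=\sum_jp_j(\bbeta_{k,j}-\bbeta_{k0})(\bbeta_{k,j}-\bbeta_{k0})^\top .
\]
The pooled mean reward is $\bar f_k(j,\x)=\x^\top\bbeta_{k0}$. Let $\bH=\E[\x\x^\top]$, and let $\lambda_{k,1}\ge\dots\ge\lambda_{k,d}\ge0$ be the eigenvalues of $\bH^{1/2}\bSigma_k\bH^{1/2}$. Our bounds are expressed through
\begin{equation}\label{eq:D}
D_n(s)=Kd+\sum_{k=1}^K\sum_{i=1}^d\min\{s,\,n\lambda_{k,i}\}.
\end{equation}
The first term counts the shared parameters. Each direction of heterogeneity is then either learned, at cost $s$, or ignored, at cost $n\lambda_{k,i}$.

Throughout, $\Gamma=2nNKdB$ and $L=\log\Gamma>1$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\widetilde O$ also hides powers of $L$. We write $\E_z$ for the average over a fresh pair $z$ with everything else held fixed. Ties are broken in a fixed order.

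\section{Estimation}\label{sec:estimation}

An \emph{estimate} is a map $g=(g_k)_{k\in[K]}$ from pairs $z$ to $[-1,1]^K$. Given an estimate $g$ and an exploration level $\eta>0$, define the gaps and weights
\[
\Delta^g_k(z)=\max_{k'}g_{k'}(z)-g_k(z),\qquad w_k(z)=\frac{\eta}{\eta+\Delta_k^g(z)}.
\]
To \emph{probe} arm $k$ at time $t$ is to draw $\xi_t\sim\mathrm{Bernoulli}(w_k(z_t))$ and act as follows. If $\xi_t=1$, pull $k$ and record the reward. Otherwise pull an arm that maximizes $g_\cdot(z_t)$ and record nothing. The expected $g$-gap of the pulled arm is $w_k\Delta_k^g\le\eta$.

We use probes to build a new estimate $g'$. Its error for a target $F\in\{f,\bar f\}$ is
\[
\Err_{g,\eta}(g',F)=\E_z\max_k\,w_k(z)\big(g'_k(z)-F_k(z)\big)^2 .
\]
Bounding this maximum by a sum would lose a factor $\sqrt K$ in the regret.

Data are collected in \emph{batches} of $m\le n$ steps. A batch is specified by a set $S(z)$ of $q$ arms for each $z$. At each step we draw $k_t$ uniformly from $S(z_t)$ and probe it. The i.i.d.\ triples $(z_t,k_t,\xi_t)$ form the \emph{design} of the batch.

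\subsection{Prediction of the Mean Reward and its Uncertainty}

For $0\le r\le d$, let $\mathcal U_r$ be the set of $d\times r$ integer matrices with entries in $[-\Gamma,\Gamma]$, and let $\mathcal U=\bigcup_r\mathcal U_r$. The only element of $\mathcal U_0$ is the empty matrix $\emptyset$. A matrix $\U\in\mathcal U_r$ stands for the working prior in which the shared parameter is $\mathcal N(\mathbf 0,\Gamma^2\I)$ and the instance deviations are $\mathcal N(\mathbf 0,\U\U^\top)$. Its posterior mean is the ridge predictor with features
\[
\bphi(j,\x)=(\Gamma\x,\ \mathbf e_j\otimes\U^\top\x)\in\mathbb R^{\rho_\U},\qquad \rho_\U=d+Nr.
\]
Consider the observations of arm $k$ recorded in the first $t$ steps of a batch. Let $\bPhi_{k,t}$ have their features as rows, and let $\mathbf y_{k,t}$ hold their rewards. The prediction and its uncertainty are
\begin{equation}\label{eq:ridge}
\hat\mu_{k,t}(z)=\bphi(z)^\top\bC_{k,t}\bPhi_{k,t}^\top\mathbf y_{k,t},\qquad
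h_{k,t}(z)=\bphi(z)^\top\bC_{k,t}\bphi(z),
\end{equation}
where $\bC_{k,t}=(\I+\bPhi_{k,t}^\top\bPhi_{k,t})^{-1}$. Put $v_{k,t}=\min\{1,h_{k,t}\}$. All of these depend on $\U$.

\subsection{Selection of the Prior Covariance}

For each recorded reward, draw $\nu_t\sim\mathcal N(0,1)$ and set $y'_t=y_t+\nu_t$ and $y''_t=y_t-\nu_t$. Given the design, the two copies are independent and have noise variance $2$. We select $\U$ with $y'$ and predict with $y''$.

Let $\mathbf y'_k$ hold the first copies for arm $k$ over the whole batch. Let $\W_k$ be the orthogonal projector onto the column space of the matrix with rows $\mathbf e_{Z_t}\otimes\x_t$, taken over the same observations. Let $\bP_k(\U)=\bPhi_{k,m}\bC_{k,m}\bPhi_{k,m}^\top$. For $\U\in\mathcal U_r$, put $u_\U=(3dr+5)L$ and define
\begin{align*}
T_k(\U)&=\mathbf y_k'^\top\big(\W_k-\bP_k(\U)\big)\mathbf y'_k-2\tr\big(\W_k-\bP_k(\U)\big),\\
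\pen(\U)&=\rho_\U/q+u_\U+\sqrt{\rho_\U u_\U}.
\end{align*}
The selected matrices and the \emph{certificate} of the batch are
\begin{equation}\label{eq:select}
\begin{aligned}
\hat\U_k&=\arg\min_{\U\in\mathcal U}\big\{T_k(\U)+13\pen(\U)\big\},\\
\hat D&=q\Big[24L\sqrt{KNd}+\sum_k\big\{T_k(\hat\U_k)+13\pen(\hat\U_k)\big\}\Big].
\end{aligned}
\end{equation}
The trace term makes $T_k(\U)$ an unbiased estimate of the in-sample approximation error of $\U$. As a result, the penalty needs to contain only $\rho_\U/q$ and not $\rho_\U$. This offsets the fact that each arm receives at most a $1/q$ share of the batch.

\subsection{Estimation Error Bound Analysis}

Algorithm~\ref{alg:fit} runs $J=\lfloor\log_2K\rfloor+1$ batches. After each batch and at each $z$, it finalizes the predictions of the less uncertain half of the arms. The next batch samples the other half.

\begin{algorithm}[h]
\caption{$\textsc{Fit}(g,\eta,m,\text{mode})$, with mode \emph{separate}, \emph{pooled} or \emph{select}}\label{alg:fit}
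\begin{algorithmic}[1]
\STATE Set $S_0(z)=[K]$ for all $z$.
\FOR{$\ell=0,\dots,J-1$}
\STATE Run a batch of $m$ steps with the sets $S_\ell(z)$, which have size $q=\lfloor K/2^\ell\rfloor$.
\STATE Use $\U=\Gamma\I$ in mode \emph{separate} and $\U=\emptyset$ in mode \emph{pooled}. In mode \emph{select}, use $\hat\U_k$ for arm $k$, compute the certificate, and use $y''$ as the rewards in \eqref{eq:ridge}.
\STATE Draw $\tau$ uniformly from $\{0,\dots,m-1\}$.
\STATE Let $S_{\ell+1}(z)$ be the $\lfloor q/2\rfloor$ arms of $S_\ell(z)$ with the largest $w_k(z)v_{k,\tau}(z)$.
\STATE For $k\in S_\ell(z)\setminus S_{\ell+1}(z)$, let $g'_k(z)$ be $\hat\mu_{k,\tau}(z)$ clipped to $[-1,1]$.
\ENDFOR
\STATE Return $g'$. In mode \emph{select}, also return the largest certificate $\hat D_{\max}$.
\end{algorithmic}
\end{algorithm}

Define
\[
s_\star=N+K\sqrt{d(N+d)},\qquad D_\star=D_n(s_\star)+K\sqrt{Kd(N+K)}.
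\]

\begin{theorem}\label{thm:estimation}
Under Assumption~\ref{ass}, fix $g$, $\eta>0$ and $m\le n$. The output of \textsc{Fit} satisfies the following.
\begin{enumerate}
\item[(a)] In mode separate, $\E\,\Err_{g,\eta}(g',f)\lesssim L^3KNd/m$.
\item[(b)] In mode pooled, if $g$ depends only on $\x$, then so does $g'$, and $\E\,\Err_{g,\eta}(g',\bar f)\lesssim L^3Kd/m$.
\item[(c)] In mode select, for every $\kappa\in[1,\Gamma]$,
\[
\E\big[\Ind(\hat D_{\max}\le\kappa)\,\Err_{g,\eta}(g',f)\big]\lesssim\frac{L^3\kappa}{m},
\qquad \Prob(\hat D_{\max}>\kappa)\lesssim\frac{L^2D_\star}{\kappa}.
\]
\end{enumerate}
\end{theorem}

Part (c) says that a small certificate can be trusted, and that the certificate is rarely much larger than the unknown $D_\star$. Part (b) holds however much the instances differ, because the rewards follow the linear model $\bar f$ once the instance labels are ignored. The proof is in Appendix~\ref{app:estimation}.

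\subsection{Testing a Pooled Estimate}\label{sec:test}

The quantity $D_\star$ is at least $\sqrt{Nd}$ even when all instances are identical. To avoid this term, we begin with pooled estimates and test them. Let
\[
M=\lceil6K^3dL\rceil,\qquad G=\lfloor N/M\rfloor,\qquad\vartheta=24L+12\sqrt{MKdL},
\]
and suppose $N\ge M$. The procedure $\textsc{Test}(g,g',m)$ uses the weights of $g$ at level $\eta=\sqrt{N/m}$.
\begin{enumerate}
\item Give each instance $j$ an independent label $\gamma_j$, uniform on $[G]$.
\item At each of $m$ steps, draw $k_t$ uniformly from $[K]$. With probability $1/\gamma_{Z_t}$, probe $k_t$. Otherwise pull an arm that maximizes $g_\cdot(z_t)$ and record nothing.
\item For each label $\gamma$, let $\mathbf r_\gamma$ hold the residuals $y_t-g'_{k_t}(z_t)$ of the recorded steps with $\gamma_{Z_t}=\gamma$. Let $\mathbf Q_\gamma$ project onto the column space of the matrix with rows $\mathbf e_{Z_t}\otimes\mathbf e_{k_t}\otimes(\x_t,g'_{k_t}(z_t))$, taken over those steps.
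\item The test \emph{passes} if $\|\mathbf Q_\gamma\mathbf r_\gamma\|_2^2-\tr\mathbf Q_\gamma\le2\vartheta$ for every $\gamma$, and \emph{fails} otherwise.
\end{enumerate}

\begin{theorem}\label{thm:test}
Under Assumption~\ref{ass}, let $N\ge M$ and $m\le n$. Fix $g,g'$ and put $\mathcal V=m\,\E_z\sum_kw_k(g'_k-f_k)^2$. Then
\[
\Prob(\text{fail})\lesssim L\mathcal V/N+\Gamma^{-3},\qquad \mathcal V\,\Prob(\text{pass})\lesssim LN.
\]
The expected sum of the $g$-gaps of the arms pulled during the test is $O(L^2K^3d\sqrt{m/N})$.
\end{theorem}

Instances with label $1$ are sampled at the full rate and reveal errors that are spread widely. The other labels reveal large errors on a few instances. The proof is in Appendix~\ref{app:test}.

\section{Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:main} has two phases, each divided into epochs with batch sizes $m=1,2,4,\dots$. The pooled phase ends when two tests fail in the same epoch. In the adaptive phase, each epoch doubles the exploration level until the certificate justifies it. The only inputs are $n,N,K,d$ and $B$.

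\begin{algorithm}[h]
\caption{\textsc{adaEBM} (stop when $n$ steps have been played)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Pooled phase} (skipped if $N<M$). Set $g=0$.
\FOR{$m=1,2,4,\dots$}
\STATE Compute $g'=\textsc{Fit}(g,\sqrt{Kd/m},m,\text{pooled})$ and run $\textsc{Test}(g,g',m)$.
\STATE If the test fails, repeat the previous line once, with the same $g$ and new data.
\STATE If a test passed, replace $g$ by the estimate that passed. Otherwise end the phase.
\ENDFOR
\STATE \textbf{Adaptive phase.} Reset $g=0$.
\FOR{$m=1,2,4,\dots$}
\FOR{$\kappa=1,4,16,\dots$, until an estimate is accepted}
\STATE If $\kappa<KNd$, run $\textsc{Fit}(g,\sqrt{\kappa/m},m,\text{select})$ and accept its output if $\hat D_{\max}\le\kappa$.
\STATE If $\kappa\ge KNd$, run $\textsc{Fit}(g,\sqrt{\kappa/m},m,\text{separate})$ and accept its output.
\ENDFOR
\STATE Replace $g$ by the accepted estimate.
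\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for all $n,N,d\ge1$ and $K\ge2$, the regret of \textsc{adaEBM} satisfies
\[
R_n\lesssim L^{15}\sqrt{n\,\min\big\{KNd,\ D_n(s_\star)+\Xi\big\}},
\]
where $s_\star=N+K\sqrt{d(N+d)}$ and $\Xi=\min\big\{K\sqrt{Kd(N+K)},\ K^6d^2/N\big\}$.
\end{theorem}

For the lower bound, let $\bar\lambda=(\bar\lambda_{k,i})$ be any nonnegative $K\times d$ array that is nonincreasing in $i$ and vanishes for $i>N$. Every spectrum has this form, since $\bSigma_k$ has rank less than $N$. Let $\mathcal C(\bar\lambda)$ be the set of problems that satisfy Assumption~\ref{ass} with $B=\lceil\sqrt d\rceil$ and have $\lambda_{k,i}\le\bar\lambda_{k,i}$ for all $k,i$. Write $\bar D_n(s)$ for \eqref{eq:D} evaluated at $\bar\lambda$.

\begin{theorem}\label{thm:lower}
Let $N+d\ge K$. For every $\bar\lambda$ and every algorithm, even one that knows $\bar\lambda$,
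\[
\sup_{\mathcal C(\bar\lambda)}R_n\gtrsim L^{-2}\min\Big\{n,\sqrt{n\bar D_n(N+d)}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
The regret of \textsc{adaEBM} is always $\widetilde O(K\sqrt{nD_n(N+d)})$, and it is $\widetilde O(\sqrt{nD_n(N+d)})$ if $N\ge K^5d$. Hence, if $N\ge K^5d$, or if $K\le N+d$ is bounded, \textsc{adaEBM} is minimax optimal up to logarithms on all the classes $\mathcal C(\bar\lambda)$ simultaneously.
\end{corollary}
\begin{proof}
We have $s_\star\le2K(N+d)$. Considering $N\ge K^3d$ and $N<K^3d$ separately gives $\Xi\le2K^3d$. Thus $D_n(s_\star)+\Xi\lesssim K^2D_n(N+d)$. If $N\ge K^5d$, then $s_\star\le2N$ and $\Xi\le Kd$. Finally, $D_n\le\bar D_n$ on $\mathcal C(\bar\lambda)$, and always $R_n\le2n$.
\end{proof}

The table lists some consequences for $N\ge K^5d$. The same algorithm attains all of them.
\begin{center}
\begin{tabular}{ll}
\toprule
Heterogeneity & Regret, up to logarithms\\
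\midrule
identical instances & $\sqrt{nKd}$\\
$\sum_{k,i}\lambda_{k,i}\le\Lambda$ & $\sqrt{nKd}+n\sqrt\Lambda$\\
$\operatorname{rank}\bSigma_k\le r_k$ & $\sqrt{n(Kd+N\sum_kr_k)}$\\
$\lambda_{k,i}\le i^{-a}$ for a fixed $a>1$, and $n\ge N$ & $\sqrt{nKN}\,(n/N)^{1/(2a)}$\\
arbitrary & $\sqrt{nKNd}$\\
\bottomrule
\end{tabular}
\end{center}
The last line is the familiar rate of separate learning, and Theorem~\ref{thm:upper} guarantees it for all $N$. In the units of \citet{jiang2025} it reads $\widetilde O(d\sqrt{nKN})$, against their $\widetilde O(d^{3/2}\sqrt{nK(N+d)})$. The other lines show the gain from sharing. In particular, if all ranks are at most $r\ge1$, Theorem~\ref{thm:upper} gives $\widetilde O(K\sqrt{nr(N+d)})$ always and $\widetilde O(\sqrt{nKNr})$ when $N\ge K^2d$.

The proof of Theorem~\ref{thm:upper}, in Appendix~\ref{app:upper}, has three steps. A recursion over epochs converts estimation error into regret. Theorem~\ref{thm:estimation}(c) then bounds the regret of the adaptive phase. Finally we compare $n\sum_{k,i}\lambda_{k,i}$ with $N$. If it is larger, we can afford regret $\sqrt{nN}$, and the test keeps the pooled phase within that amount. If it is smaller, pooling already has the right regret, and the pooled phase is unlikely to end. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

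\section{Conclusion}\label{sec:conclusion}

With few arms or many instances, the minimax frequentist regret of the multi-bandit problem is determined by the covariance spectra through $D_n(N+d)$. An empirical Bayesian algorithm attains this regret without knowing the covariances and without conditions on the diversity of the contexts.

The result has limitations. First, the search in \eqref{eq:select} ranges over $\Gamma^{O(d^2)}$ matrices, so it is polynomial only for fixed $d$. We have not optimized the logarithmic factors, we report no experiments, and our theorems make no claim about \textsc{ebmUCB} or \textsc{ebmTS} themselves. Second, when $K$ is large and $N<K^5d$, our upper and lower bounds differ by up to a factor $K$, and we do not know which is tight. Third, the debiasing uses Gaussian noise of known variance. Finally, the analysis uses a context distribution common to all instances, as in the model of \citet{jiang2025}.

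\appendix

\section{Proof of Theorem~\ref{thm:estimation}}\label{app:estimation}

We first prove four lemmas about a single batch. Fix $\ell$, condition on everything before batch $\ell$, and write $S=S_\ell$. Let $\Err_\ell$ be the error with the maximum restricted to $S_\ell(z)\setminus S_{\ell+1}(z)$. These sets partition $[K]$ as $\ell$ varies, so the total error is at most $\sum_\ell\Err_\ell$.

In mode pooled, induction on $\ell$ shows that $w$, $S_\ell$ and the predictions depend only on $\x$. In that mode we replace $f$ by $\bar f$ in Lemmas~\ref{lem:online} and~\ref{lem:halving} and in the definitions below, and we remove the labels $Z_t$ from the design. Given this design, the labels are still i.i.d.\ with law $p$. The variables $y_t-\bar f_{k_t}(z_t)$ of the recorded steps are therefore independent and centered. By Hoeffding's lemma they are sub-Gaussian with variance proxy $2$.

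For an arm $k$ and $\U\in\mathcal U$, let $\mathbf f_{k,t}$ be the vector of mean rewards corresponding to $\mathbf y_{k,t}$. Define
\begin{align*}
b_{k,t}(z)&=\bphi(z)^\top\bC_{k,t}\bPhi_{k,t}^\top\mathbf f_{k,t}-f_k(z),\qquad
\alpha_{k,t}=\min\Big\{1,\frac{b_{k,t}^2}{1+h_{k,t}}\Big\},\\
A_{k,t}&=\min_{\btheta}\big\{\|\mathbf f_{k,t}-\bPhi_{k,t}\btheta\|_2^2+\|\btheta\|_2^2\big\}.
\end{align*}
The approximation error of $\U$ is $A_k(\U)=A_{k,m}=\mathbf f_{k,m}^\top(\I-\bP_k(\U))\mathbf f_{k,m}$. With $\langle\varphi\rangle_k=q^{-1}\E_z[\Ind(k\in S(z))w_k(z)\varphi(z)]$, put
\[
\bias_k(\U)=\sum_{t=0}^{m-1}\langle\alpha_{k,t}\rangle_k,\qquad
\var_k(\U)=\sum_{t=0}^{m-1}\langle v_{k,t}\rangle_k .
\]
Since $|\mathcal U_r|\le\Gamma^{2dr}$, we have
\begin{equation}\label{eq:kraft}
K\sum_{\U\in\mathcal U}e^{-u_\U}\le K\Gamma^{-5}\sum_{r\ge0}\Gamma^{-dr}\le\Gamma^{-4}.
\end{equation}

\begin{lemma}\label{lem:online}
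For fixed $k$ and $\U$, we have $\E\bias_k(\U)\le\E A_k(\U)$ and $\E\var_k(\U)\le8\rho_\U L$. With probability at least $1-2\Gamma^{-4}$, for all $k$ and $\U$,
\[
\bias_k(\U)\le2A_k(\U)+2u_\U,\qquad\var_k(\U)\le16\rho_\U L+2u_\U.
\]
\end{lemma}
\begin{proof}
The objective defining $A_{k,t}$ equals $A_{k,t}+\mathbf a^\top\bC_{k,t}^{-1}\mathbf a$, where $\mathbf a$ is the displacement of $\btheta$ from the minimizer. Recording arm $k$ at $z$ in step $t+1$ therefore increases the minimum by
\[
\min_{\mathbf a}\big\{\mathbf a^\top\bC_{k,t}^{-1}\mathbf a+(b_{k,t}(z)+\bphi(z)^\top\mathbf a)^2\big\}=\frac{b_{k,t}(z)^2}{1+h_{k,t}(z)}.
\]
It also increases $\log\det\bC_{k,t}^{-1}$ by $\log(1+h_{k,t}(z))\ge v_{k,t}(z)/2$, as in \citet{abbasi2011}. Since $\|\bphi\|_2^2\le2d^2\Gamma^2$, every eigenvalue of $\bC_{k,m}^{-1}$ is at most $\Gamma^4$. With $I_t=\Ind(k_t=k)\xi_t$, we obtain
\[
\sum_{t<m}I_{t+1}\alpha_{k,t}(z_{t+1})\le A_k(\U),\qquad
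\sum_{t<m}I_{t+1}v_{k,t}(z_{t+1})\le8\rho_\U L.
\]
The summands lie in $[0,1]$. Given the first $t$ steps of the design, their means are $\langle\alpha_{k,t}\rangle_k$ and $\langle v_{k,t}\rangle_k$. Taking expectations gives the first claim. Lemma~\ref{lem:martingale} and \eqref{eq:kraft} give the second.
\end{proof}

Let $\mathcal G$ be the $\sigma$-field generated by the design and, in mode select, by the copies $y'$. The matrix $\U_k$ used for arm $k$ is $\mathcal G$-measurable in every mode.

\begin{lemma}\label{lem:halving}
We have $m\,\E[\Err_\ell\mid\mathcal G]\lesssim\sum_k\big\{q\bias_k(\U_k)+L\var_k(\U_k)\big\}$.
\end{lemma}
\begin{proof}
Fix $z$ and $\tau$ and drop them from the notation. Write $\hat\mu_k-f_k=b_k+\sqrt{h_k}\,\chi_k$, with $\chi_k=0$ if $h_k=0$. The noise enters $\hat\mu_k$ with coefficient vector $\bPhi_k\bC_k\bphi$, whose squared norm is at most $h_k$. Given $\mathcal G$, each $\chi_k$ is therefore sub-Gaussian with variance proxy $2$, and $\E[\max_k\chi_k^2\mid\mathcal G]\lesssim\log(2K)\le L$.

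Let $e_k$ be the error of the clipped prediction. If $h_k>1$, then $e_k^2\le4=4v_k$. If $h_k\le1$, then $e_k^2\le\min\{4,2b_k^2\}+2h_k\chi_k^2\le4\alpha_k+2v_k\chi_k^2$. In both cases,
\[
e_k^2\le4\alpha_k+v_k(4+2\chi_k^2).
\]
If $k\in S_\ell\setminus S_{\ell+1}$, then more than $q/2$ arms of $S$, counting $k$, have score at least $w_kv_k$. Hence $w_kv_k\le(2/q)\sum_{k'\in S}w_{k'}v_{k'}$, and
\[
\max_{k\in S_\ell\setminus S_{\ell+1}}w_ke_k^2\le4\sum_{k\in S}w_k\alpha_k+\Big(4+2\max_k\chi_k^2\Big)\frac2q\sum_{k\in S}w_kv_k.
\]
Now average over the noise, over $z$, and over $\tau$, which is independent of the batch.
\end{proof}

\begin{lemma}\label{lem:certificate}
In mode select, with probability $1-O(\Gamma^{-4})$,
\[
q\sum_k\big\{\tfrac12A_k(\hat\U_k)+\pen(\hat\U_k)\big\}\le\hat D\le48qL\sqrt{KNd}+q\sum_k\min_{\U}\big\{\tfrac32A_k(\U)+25\pen(\U)\big\}.
\]
\end{lemma}
\begin{proof}
Condition on the design and write $\mathbf y'_k=\mathbf f+\beps$, where $\mathbf f=\mathbf f_{k,m}$ and $\beps\sim\mathcal N(\mathbf 0,2\I)$. Abbreviate $\W=\W_k$, $\bP=\bP_k(\U)$ and $A=A_k(\U)$. The range of $\W$ contains $\mathbf f$ and the columns of $\bPhi_{k,m}$. Thus $0\preceq\bP\preceq\W$ and $\mathbf f^\top(\W-\bP)\mathbf f=A$. Let $\omega_k=\beps^\top\W\beps-2\tr\W$, which does not depend on $\U$. Then
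\[
T_k(\U)=\omega_k+A+2\mathbf f^\top(\W-\bP)\beps-(\beps^\top\bP\beps-2\tr\bP).
\]
The linear term is Gaussian with variance at most $8A$, and $\bP$ has rank at most $\rho_\U$. By Lemma~\ref{lem:gauss} and \eqref{eq:kraft}, with probability $1-O(\Gamma^{-4})$ we have, for all $k$ and $\U$,
\begin{equation}\label{eq:T}
|T_k(\U)-\omega_k-A|\le4\sqrt{Au_\U}+4\sqrt{\rho_\U u_\U}+4u_\U\le A/2+12\pen(\U).
\end{equation}
Different arms use disjoint observations, and $\sum_k\operatorname{rank}\W_k\le KNd$. Lemma~\ref{lem:gauss} with $u=4L$ gives $|\sum_k\omega_k|\le24L\sqrt{KNd}$ with probability at least $1-2\Gamma^{-4}$. The lower bound on $\hat D$ follows from \eqref{eq:T} at $\hat\U_k$. The upper bound follows from the minimality of $\hat\U_k$ and \eqref{eq:T} at $\U$.
\end{proof}

\begin{lemma}\label{lem:approx}
For each $k$ and $0\le r\le d$, there is a nonrandom $\U\in\mathcal U_r$ such that
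\[
q\,\E A_k(\U)\le2m\sum_{i>r}\lambda_{k,i}+1.
\]
\end{lemma}
\begin{proof}
Discard the instances with $p_j=0$. Let $\mathbf D$ have columns $\sqrt{p_j}(\bbeta_{k,j}-\bbeta_{k0})$, so that $\mathbf D\mathbf D^\top=\bSigma_k$. By the singular value decomposition of $\bH^{1/2}\mathbf D$, there is an orthogonal projector $\boldsymbol\Pi$ of rank at most $r$ with $\|\bH^{1/2}\mathbf D(\I-\boldsymbol\Pi)\|_F^2=\sum_{i>r}\lambda_{k,i}$. Write the columns of $\mathbf D\boldsymbol\Pi$ as $\sqrt{p_j}\,\mathbf O\mathbf c_j$, where $\mathbf O\in\mathbb R^{d\times r}$ has orthonormal columns. Since $Z$ and $\x$ are independent,
\[
\E_z\big(\x^\top(\bbeta_{k,Z}-\bbeta_{k0}-\mathbf O\mathbf c_Z)\big)^2=\sum_{i>r}\lambda_{k,i}.
\]
Also $\sum_jp_j\|\mathbf c_j\|_2^2\le\tr\bSigma_k\le B^2$.

Let $\U$ be $\Gamma\mathbf O$ rounded to the nearest integers, so that $\|\mathbf O-\U/\Gamma\|_{\rm op}\le d/\Gamma$. In the definition of $A_k(\U)$, take the shared block of $\btheta$ to be $\bbeta_{k0}/\Gamma$. Take block $j$ to be $\mathbf c_j/\Gamma$ if instance $j$ occurs in the batch, and zero otherwise. Instance $j$ occurs with probability at most $mp_j$. Given $z_t$, step $t$ is recorded for arm $k$ with probability at most $1/q$. Therefore
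\[
\E A_k(\U)\le\frac{2m}q\Big(\sum_{i>r}\lambda_{k,i}+\frac{d^2B^2}{\Gamma^2}\Big)+\frac{(m+1)B^2}{\Gamma^2}.
\]
The claim follows from $m\le n$, $q\le K$ and $\Gamma\ge2nKdB$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:estimation}}
In mode separate, the choice $\btheta=(\mathbf 0,(\bbeta_{k,j}/\Gamma)_j)$ gives $A_k\le NB^2/\Gamma^2\le1/K$. In mode pooled, $\btheta=\bbeta_{k0}/\Gamma$ gives the same bound. Lemmas~\ref{lem:online} and~\ref{lem:halving} yield $m\,\E\Err_\ell\lesssim L^2K\rho_\U$, where $\rho_\U\le2Nd$ in the first case and $\rho_\U=d$ in the second. Summing over the $J\lesssim L$ batches proves (a) and (b).

For (c), let $\Omega\in\mathcal G$ be the event on which the bounds of Lemmas~\ref{lem:online} and~\ref{lem:certificate} hold. On $\Omega$, Lemma~\ref{lem:halving} gives
\[
m\,\E[\Err_\ell\mid\mathcal G]\lesssim L^2q\sum_k\big\{A_k(\hat\U_k)+\pen(\hat\U_k)\big\}\lesssim L^2\hat D.
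\]
Since $\hat D$ is $\mathcal G$-measurable and $\Err_\ell\le4$,
\[
\E[\Ind(\hat D\le\kappa)\Err_\ell]\lesssim L^2\kappa/m+\Gamma^{-4}\lesssim L^2\kappa/m.
\]
The event $\hat D_{\max}\le\kappa$ implies $\hat D\le\kappa$ in every batch. Summing over $\ell$ proves the first bound.

For the second bound, let $\U\in\mathcal U_r$. If $r=0$, then $q\pen(\U)\lesssim L(d+K\sqrt d)$. If $r\ge1$, then $\rho_\U\le(N+d)r$ and $u_\U\le8drL$, so $q\pen(\U)\lesssim L(d+rs_\star)$. For each arm $k$, apply Lemma~\ref{lem:approx} with $r=\#\{i:n\lambda_{k,i}>s_\star\}$. The upper bound in Lemma~\ref{lem:certificate} is nonnegative, and its expectation is then at most a constant times
\[
L\big(K\sqrt{KNd}+K^2\sqrt d+D_n(s_\star)\big)\lesssim LD_\star.
\]
Markov's inequality gives $\Prob(\hat D>\kappa)\lesssim LD_\star/\kappa+\Gamma^{-4}\lesssim LD_\star/\kappa$. A union bound over the batches completes the proof.\qed

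\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

\paragraph{Proof}
We have $M\le N/G\le2M$ and $K\vartheta\asymp M$, so $GK\vartheta\asymp N$. Also $\E[1/\gamma_j]\le(1+\log G)/G\lesssim L/G$. The expected sum of $g$-gaps is at most $m\eta\,\E[1/\gamma_1]\lesssim L^2K^3d\sqrt{m/N}$, which is the last claim.

Let $Y_\gamma$ be the sum of $(f_{k_t}(z_t)-g'_{k_t}(z_t))^2$ over the recorded steps with label $\gamma$. By Lemma~\ref{lem:chernoff}, with probability $1-O(\Gamma^{-3})$ no label is given to more than $4M$ instances. In that case $\operatorname{rank}\mathbf Q_\gamma\le8MKd$. Condition on everything except the reward noise. The mean of $\mathbf r_\gamma$ lies in the range of $\mathbf Q_\gamma$ and has squared norm $Y_\gamma$. Lemma~\ref{lem:gauss} with $u=4L$ shows that, with probability $1-O(\Gamma^{-3})$, for all $\gamma$,
\[
\big|\|\mathbf Q_\gamma\mathbf r_\gamma\|_2^2-\tr\mathbf Q_\gamma-Y_\gamma\big|
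\le2\sqrt{2Y_\gamma u}+2\sqrt{8MKdu}+2u\le Y_\gamma/2+\vartheta.
\]
On this event, failing implies $\max_\gamma Y_\gamma>2\vartheta/3$, and passing implies $\max_\gamma Y_\gamma\le6\vartheta$. Since $\E\sum_\gamma Y_\gamma=(\mathcal V/K)\E[1/\gamma_1]\lesssim L\mathcal V/(KG)$, Markov's inequality proves the bound on $\Prob(\text{fail})$.

It remains to bound $\mathcal V\,\Prob(\text{pass})$. If $\mathcal V\le1600LGK\vartheta$, then $\mathcal V\lesssim LN$ and we are done. Assume otherwise. Since $\mathcal V\le4mK\le2\Gamma$, it suffices to show that $\max_\gamma Y_\gamma>6\vartheta$ with probability $1-O(\Gamma^{-4})$.

Draw the coin $\xi_t\sim\mathrm{Bernoulli}(w_{k_t}(z_t))$ at every step, whether or not the probe takes place. Put
\[
a_j=\sum_{t:Z_t=j}\xi_t\big(f_{k_t}(z_t)-g'_{k_t}(z_t)\big)^2.
\]
Then $\sum_ja_j$ is a sum of independent terms in $[0,4]$ with total mean $\mathcal V/K$. By Lemma~\ref{lem:chernoff}, $\sum_ja_j\ge800LG\vartheta$ except with probability $\Gamma^{-4}$. Condition on a sequence $(z_t,k_t,\xi_t)_t$ for which this holds. The labels are independent of this sequence. Call $j$ \emph{heavy} if $a_j\ge12\vartheta$, and \emph{light} otherwise. One of the two kinds has total at least $400LG\vartheta$.

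Suppose the light instances do. Instances with label $1$ are always probed, so $Y_1\ge\sum_{j\text{ light}}a_j\Ind(\gamma_j=1)$. The terms are independent, lie in $[0,12\vartheta]$, and have total mean at least $400L\vartheta$. By Lemma~\ref{lem:chernoff}, $Y_1>6\vartheta$ except with probability $e^{-400L/96}\le\Gamma^{-4}$.

Suppose instead that the heavy instances do. A heavy $j$ satisfies $\gamma_j\le a_j/(12\vartheta)$ with probability at least $\min\{1,a_j/(24G\vartheta)\}$. By independence, some heavy $j$ satisfies this inequality except with probability $e^{-400L/24}\le\Gamma^{-4}$. Condition on the labels and fix such a $j$. Its contribution to $Y_{\gamma_j}$ is a sum of independent terms in $[0,4]$ with total mean $a_j/\gamma_j\ge12\vartheta$. It exceeds $6\vartheta$ except with probability $e^{-12\vartheta/32}\le\Gamma^{-4}$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

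For $F\in\{f,\bar f\}$ and an estimate $g$, define
\[
\psi_F(g,z)=\max_k\big\{|g_k(z)-F_k(z)|-\tfrac12\Delta_k^F(z)\big\}\in[0,2],\qquad\Psi_F(g)=\E_z\psi_F(g,z).
\]

\begin{lemma}\label{lem:step}
For all estimates $g,g'$ and all $\eta>0$, we have $\Delta_k^F(z)\le2\Delta_k^g(z)+4\psi_F(g,z)$ and
\[
\Psi_F(g')\le\tfrac14\Psi_F(g)+\eta/8+2\Err_{g,\eta}(g',F)/\eta.
\]
\end{lemma}
\begin{proof}
Fix $z$ and write $\psi=\psi_F(g,z)$. For all $k$ we have $|g_k-F_k|\le\psi+\Delta_k^F/2$, which implies $|\max_kg_k-\max_kF_k|\le\psi$. Hence $|\Delta_k^g-\Delta_k^F|\le2\psi+\Delta_k^F/2$. This gives the first claim, and also $\Delta_k^g\le\frac32\Delta_k^F+2\psi$. By the inequality of arithmetic and geometric means,
\[
|g'_k-F_k|\le\frac{\eta+\Delta_k^g}8+\frac{2(g'_k-F_k)^2}{\eta+\Delta_k^g}
\le\frac\eta8+\frac{\Delta_k^F}2+\frac\psi4+\frac{2w_k(g'_k-F_k)^2}\eta.
\]
Subtract $\Delta_k^F/2$, maximize over $k$, and average over $z$.
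\end{proof}

For the analysis, we let each phase run past time $n$ through its epochs $e=0,\dots,\lfloor\log_2n\rfloor$, with $m_e=2^e\le n$, unless the tests end it earlier. These epochs contain at least $n$ steps. Gaps are nonnegative, so the extension can only increase the regret. Within a phase, let $I_e$ indicate that epoch $e$ starts, and let $g^e$ be the estimate at its start.

\begin{lemma}\label{lem:epochs}
Consider one phase, a target $F$ and a number $Y\ge1$. Suppose that, for every epoch $e$ and some possibly random $\eta_e>0$,
\begin{align}
\E\sum_{t\in\text{epoch }e}\Delta_{\pi_t}^{g^e}(z_t)&\lesssim L^2\sqrt{m_eY},\label{eq:i}\\
\E\Big[I_{e+1}\Big(\eta_e+\Err_{g^e,\eta_e}(g^{e+1},F)/\eta_e\Big)\Big]&\lesssim\sqrt{Y/m_e}.\label{eq:ii}
\end{align}
Then the expected sum of $\Delta_{\pi_t}^F(z_t)$ over the phase is $O(L^2\sqrt{nY})$.
\end{lemma}
\begin{proof}
Let $c_e=m_e\E[I_e\Psi_F(g^e)]$. Then $c_0\le2$. Lemma~\ref{lem:step} and \eqref{eq:ii} give $c_{e+1}\le c_e/2+O(\sqrt{m_eY})$, so $\sum_ec_e\lesssim\sqrt{nY}$. In either phase, epoch $e$ has $O(L^2m_e)$ steps. Whether step $t$ belongs to it is decided before $z_t$ is drawn. The expected sum of $\psi_F(g^e,z_t)$ over the epoch is therefore $O(L^2c_e)$. The first claim of Lemma~\ref{lem:step} and \eqref{eq:i} finish the proof.
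\end{proof}

\begin{lemma}\label{lem:adaptive}
Given the history at its start, the adaptive phase has expected regret $O(L^6\sqrt{nD'})$, where $D'=\min\{KNd,D_\star\}$.
\end{lemma}
\begin{proof}
Condition on the start of an epoch. Let $\hat\kappa\le4KNd$ be the accepted value of $\kappa$, and let $\eta_e=\sqrt{\hat\kappa/m}$. The sums below range over powers of $4$. Theorem~\ref{thm:estimation}(c) gives $\Prob(\hat\kappa>\kappa)\lesssim\min\{1,L^2D_\star/\kappa\}$. Since $\sqrt{\hat\kappa}=1+\sum_{\kappa<\hat\kappa}\sqrt\kappa$, we obtain
\[
\sum_\kappa\sqrt\kappa\,\Prob(\hat\kappa\ge\kappa)\le2\,\E\sqrt{\hat\kappa}\lesssim L\sqrt{D'}.
\]
The call with value $\kappa$ takes place exactly when $\hat\kappa\ge\kappa$, and this is decided before the call. Given that it takes place, its expected sum of $g$-gaps is at most $J\sqrt{m\kappa}$. By Theorem~\ref{thm:estimation}(a) and (c), the expectation of $\Err/\eta$ on the event that the call is accepted is $O(L^3\sqrt{\kappa/m})$. Summing over $\kappa$ proves \eqref{eq:i} and \eqref{eq:ii} with $F=f$ and $Y=L^8D'$.
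\end{proof}

Let $\Lambda=\sum_{k,i}\lambda_{k,i}=\E_z\sum_k(f_k-\bar f_k)^2$.

\begin{lemma}\label{lem:pooled}
Let $N\ge M$. The expected regret $R^{\rm pool}$ of those of the first $n$ steps that lie in the pooled phase satisfies
\[
R^{\rm pool}\lesssim\min\Big\{L^3\sqrt{nN},\ \ L^5\sqrt{n(Kd+K^6d^2/N)}+n\sqrt\Lambda\Big\}.
\]
The tests end the phase with probability $O\big(L^9K^3d/N+L^2(n\Lambda/N)^2\big)$.
\end{lemma}
\begin{proof}
Consider an epoch with batch size $m$, and put $\eta^-=\sqrt{Kd/m}$ and $\eta^+=\sqrt{N/m}\ge\eta^-$. Call one fit followed by one test a \emph{trial}. The epoch has at most two trials. By Theorem~\ref{thm:test}, its expected sum of $g$-gaps is $O(L\sqrt{mKd}+L^2K^3d\sqrt{m/N})$. This verifies \eqref{eq:i} for both choices of $Y$ below.

First take $F=f$ and $\eta_e=\eta^+$. In each trial $\Err_{g,\eta^+}(g',f)\le\mathcal V/m$. Theorem~\ref{thm:test}, applied conditionally on $g'$, gives $\E[\Ind(\text{pass})\Err_{g,\eta^+}(g',f)]\lesssim LN/m$. So \eqref{eq:ii} holds with $Y=L^2N$, and Lemma~\ref{lem:epochs} gives the first bound.

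Next take $F=\bar f$ and $\eta_e=\eta^-$. All estimates in this phase depend only on $\x$. Bound the error of the adopted estimate by the sum of the errors of the trials. Theorem~\ref{thm:estimation}(b) then gives \eqref{eq:ii} with $Y=L^6Kd+K^6d^2/N$. Moreover,
\[
\Delta_k^f\le\Delta_k^{\bar f}+2\max_{k'}|f_{k'}-\bar f_{k'}|,\qquad\E_z\max_{k'}|f_{k'}-\bar f_{k'}|\le\sqrt\Lambda.
\]
Together with Lemma~\ref{lem:epochs}, this gives the second bound.

Finally, the weights at level $\eta^+$ are at most $1$, and at most $\eta^+/\eta^-$ times the weights at level $\eta^-$. Given the history before a trial,
\[
\E\mathcal V\le2mK\frac{\eta^+}{\eta^-}\,\E\,\Err_{g,\eta^-}(g',\bar f)+2m\Lambda\lesssim L^3\sqrt{K^3dN}+m\Lambda.
\]
By Theorem~\ref{thm:test}, the trial fails with conditional probability $O(L^4\sqrt{K^3d/N}+Lm\Lambda/N)$. Both trials fail with probability at most the square of this bound. Summing over the $O(L)$ epochs proves the last claim.
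\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}}
If $N<M$, only the adaptive phase runs. In this case
\[
K\sqrt{Kd(N+K)}\lesssim\sqrt L\,K^3d\lesssim L^{3/2}K^6d^2/N.
\]
Hence $D_\star\lesssim L^{3/2}(D_n(s_\star)+\Xi)$, and Lemma~\ref{lem:adaptive} gives the theorem.

Now let $N\ge M$. Then $N\le s_\star\le2N$, $\Xi=K^6d^2/N\le N$ and $D_\star\lesssim D_n(N)+N$. Since $D_n(N)+\Xi\le3KNd$, it suffices to prove
\begin{equation}\label{eq:goal}
R_n\lesssim L^{15}\sqrt{n(D_n(N)+\Xi)}.
\end{equation}

If $n\Lambda\ge N$, then $D_n(N)\ge\min\{N,n\Lambda\}=N$. The first bound of Lemma~\ref{lem:pooled} and Lemma~\ref{lem:adaptive} give $R_n\lesssim L^6\sqrt{nD_n(N)}$.

If $n\Lambda<N$, then $D_n(N)=Kd+n\Lambda$ and $D_\star\lesssim N$. By Lemmas~\ref{lem:adaptive} and~\ref{lem:pooled}, the adaptive phase contributes at most a constant times
\[
\Big(\frac{L^9K^3d}N+L^2\Big(\frac{n\Lambda}N\Big)^2\Big)L^6\sqrt{nN}\le L^{15}\sqrt{n\Xi}+L^8n\sqrt\Lambda.
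\]
Here we used $(n\Lambda/N)^2\le\sqrt{n\Lambda/N}$. Adding the second bound of Lemma~\ref{lem:pooled} proves \eqref{eq:goal}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We place the standard hard bandit of \citet{auer2002} in each cell of a grid. Fix positive integers $a\le N$, $b\le d$ and $K'\le K-1$, and a gap $\delta\in(0,1]$. Let $Z_t$ be uniform on $[a]$ and $\x_t$ uniform on $\{\mathbf e_1,\dots,\mathbf e_b\}$, so that there are $ab$ cells. Choose $K'+1$ arms and label them $0,\dots,K'$. For each cell $c$, draw $\theta_c$ independently and uniformly from $\{0,\dots,K'\}$. In cell $c$, arm $0$ has mean $\delta/2$, arm $k\in[K']$ has mean $\delta\,\Ind(\theta_c=k)$, and all other arms have mean $0$. Unused parameter entries are zero. Assumption~\ref{ass} holds with $B=\lceil\sqrt d\rceil$.

\begin{lemma}\label{lem:cells}
If $n\delta^2\le ab(K'+1)/4$, then every algorithm has regret at least $n\delta/8$ on average over $\theta$.
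\end{lemma}
\begin{proof}
Fix a time $t$, a cell $c$, and the values of $\theta$ in the other cells. Let $P_k$ be the law of the history before time $t$ when $\theta_c=k$. By the chain rule, for $k\ge1$ the divergence $\mathrm{KL}(P_0,P_k)$ is $\delta^2/2$ times the expected number of earlier pulls of arm $k$ in cell $c$ under $P_0$. Thus $\sum_k\mathrm{KL}(P_0,P_k)\le n\delta^2/(2ab)$. The pair $z_t$ is independent of the history. By Pinsker's inequality and the Cauchy--Schwarz inequality,
\[
\Prob(\pi_t=\theta_c\mid z_t=c)\le\frac1{K'+1}+\sqrt{\frac{n\delta^2}{4ab(K'+1)}}\le\frac34.
\]
Every arm other than $\theta_c$ has gap at least $\delta/2$ in cell $c$. Summing over $t$ proves the lemma.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}}
First take $a=1$, $b=d$, $K'=K-1$ and $\delta=\min\{1,\frac12\sqrt{Kd/n}\}$. All covariances vanish, so these problems lie in $\mathcal C(\bar\lambda)$. Lemma~\ref{lem:cells} gives a lower bound of order $\min\{n,\sqrt{nKd}\}$.

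Next let $s=\max\{N,d\}$, $u_{k,i}=\min\{s,n\bar\lambda_{k,i}\}$ and $V=\sum_{k,i}u_{k,i}$. Since $\bar D_n(N+d)\le Kd+2V$, it remains to prove a lower bound of order $\min\{n,L^{-2}\sqrt{nV}\}$ when $V>0$.

By monotonicity, $\sum_iu_{k,i}\le\sum_rr\,u_{k,r}$, where $r$ ranges over the powers of two up to $d$. So some $r\le\min\{N,d\}$ has $r\sum_ku_{k,r}\gtrsim V/L$. If $u_{(1)}\ge\dots\ge u_{(K)}$ are the sorted values $u_{k,r}$, then $\sum_ku_{(k)}\le(1+\log K)\max_kk\,u_{(k)}$. After dropping one arm if necessary, we obtain $u\in(0,s]$ and $1\le K'\le K-1$ such that $K'$ arms have $u_{k,r}\ge u$ and
\[
K'ru\gtrsim V/L^2.
\]
Label these arms $1,\dots,K'$. Take $(a,b)=(N,r)$ if $N\ge d$ and $(a,b)=(r,d)$ otherwise, so that $ab=sr$. For a small absolute constant $c_0\le1/4$, let
\[
\delta^2=\min\{1,\ c_0K'ru/(nL^2)\}.
\]
The condition of Lemma~\ref{lem:cells} holds because $u\le s$.

We now check that the problem usually lies in $\mathcal C(\bar\lambda)$. Only the arms $k\in[K']$ can have nonzero covariance. The means of such an arm form a matrix $\delta\mathbf F_k$, where $\mathbf F_k\in\{0,1\}^{b\times a}$ has i.i.d.\ Bernoulli entries with mean $1/(K'+1)$. Thus $\operatorname{rank}\bSigma_k\le r$. Centering across instances is an orthogonal projection that annihilates $\E\mathbf F_k$, so
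\[
\lambda_{k,1}\le\frac{\delta^2}{ab}\|\mathbf F_k-\E\mathbf F_k\|_{\rm op}^2.
\]
Apply Lemma~\ref{lem:bernstein} to the entries of $\mathbf F_k$ with $v=s/(K'+1)$. We have $v\ge1/2$ because $N+d\ge K$. With probability at least $15/16$, $\|\mathbf F_k-\E\mathbf F_k\|_{\rm op}^2\lesssim L^2s/K'$ for all $k\in[K']$. On this event $\lambda_{k,1}\lesssim L^2\delta^2/(K'r)$. For $c_0$ small enough, this gives $\lambda_{k,1}\le u/n\le\bar\lambda_{k,r}$, and the problem lies in $\mathcal C(\bar\lambda)$.

The regret never exceeds $n\delta$, so the problems outside the class contribute at most $n\delta/16$ to the average in Lemma~\ref{lem:cells}. Some problem in the class therefore has regret at least $n\delta/16\gtrsim\min\{n,L^{-2}\sqrt{nV}\}$.\qed

\section{Auxiliary Lemmas}\label{app:aux}

The following facts are standard.

\begin{lemma}[Gaussian tail bound; {\citealp[Lemma 1]{laurent2000}}]\label{lem:gauss}
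Let $\beps\sim\mathcal N(\mathbf 0,\I)$ and $u>0$. Let $\mathbf a$ be a fixed vector, and let $0\preceq\bP\preceq\I$ be a fixed matrix of rank at most $\rho$. Each of the inequalities
\[
|\mathbf a^\top\beps|\le\|\mathbf a\|_2\sqrt{2u},\qquad|\beps^\top\bP\beps-\tr\bP|\le2\sqrt{\rho u}+2u
\]
holds with probability at least $1-2e^{-u}$.
\end{lemma}

\begin{lemma}[Chernoff bounds]\label{lem:chernoff}
Let $X$ be a sum of independent variables in $[0,c]$, and let $\mu>0$. If $\E X\ge\mu$, then $\Prob(X\le\mu/2)\le e^{-\mu/(8c)}$. If $\E X\le\mu$, then $\Prob(X\ge2\mu)\le e^{-\mu/(3c)}$.
\end{lemma}

\begin{lemma}\label{lem:martingale}
Let $X_1,\dots,X_m\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $\mu_t=\E[X_t\mid\mathcal F_{t-1}]$. With probability at least $1-e^{-u}$, we have $\sum_t\mu_t\le2\sum_tX_t+2u$.
\end{lemma}
\begin{proof}
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E[e^{\mu_t/2-X_t}\mid\mathcal F_{t-1}]\le1$. Apply Markov's inequality to $\exp\sum_t(\mu_t/2-X_t)$.
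\end{proof}

\begin{lemma}[{\citealp[Theorem 1.6]{tropp2012}}]\label{lem:bernstein}
Let $\mathbf X_i$ be independent centered $b\times a$ matrices with $\|\mathbf X_i\|_{\rm op}\le1$. Suppose that $\sum_i\E\mathbf X_i\mathbf X_i^\top$ and $\sum_i\E\mathbf X_i^\top\mathbf X_i$ have operator norm at most $v$. Then, for $t>0$,
\[
\Prob\Big(\Big\|\sum_i\mathbf X_i\Big\|_{\rm op}\ge t\Big)\le(a+b)\exp\Big(-\frac{t^2}{2v+2t/3}\Big).
\]
\end{lemma}

\end{document}
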